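# How Stable Can a Polynomial Reproducing Kernel Be? Strang–Fix meets Turán

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that at most $K\ge2$ Diracs, with arbitrary real amplitudes and no minimum separation, are sampled uniformly with a kernel of support $L$ satisfying the Strang–Fix conditions of order $2K$. Noiseless samples determine the Diracs. We ask how much noise must be amplified when the kernel and the reconstruction are both chosen as well as possible. The error is measured in the flat norm, a Wasserstein distance for signed streams. The noise is worst-case and is measured in $\ell_2$, relative to the gain of the kernel.

We show that every such kernel amplifies noise by at least $\frac1{20}e^{K^2/4L}$. Conversely, once $L\ge CK\log K$, we construct a continuous kernel for which the error is proportional to the noise for all streams and all noise levels. The best amplification is $\exp(\Theta(K^2/L))$ throughout the range $CK\log K\le L\le K^2/\log^2K$, and it is polynomial in $K$ for a support of order $K^2$. The kernels are random and necessarily rough. We do not give an efficient reconstruction algorithm.

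## I. Introduction

An acquisition device with kernel $\varphi(t)$ and sampling period $T$ turns a signal $x(t)$ into the samples
$$y_n=\langle x(t),\varphi(t/T-n)\rangle .$$
Dragotti, Vetterli and Blu [10] proved that these samples determine $K$ Diracs whenever $\varphi$ reproduces polynomials of degree $2K-1$. Their method computes $2K$ moments and applies an annihilating filter. They also observed that it deteriorates quickly in noise as $K$ grows [10, Table II].

Their theorem leaves great freedom in the choice of kernel, which suggests three questions. (i) Does the class contain a kernel for which the error is always proportional to the noise? (ii) How small can the constant of proportionality be? (iii) How long must the kernel be?

The known answers to (i) are either restricted or negative. Fourier measurements give linear error bounds for separated Diracs [7], [12]. For clustered Diracs, the resolution attainable from Fourier data or moments at noise level $\varepsilon$ is only of order $\varepsilon^{1/(2K-1)}$ [5], [9], [16]. The kernels of [14], [15] improve robustness in practice, but they are piecewise smooth, and an argument of Amir et al. [2] shows that differentiability excludes a uniform linear bound. General embedding theorems such as [11] give inverses that are Hölder continuous with exponent below one.

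In this paper we answer (i) affirmatively and determine the trade-off between (ii) and (iii) over a wide range of supports. Let $\kappa^*(K,L)$ be the least worst-case noise amplification among Strang–Fix kernels of order $2K$ and support at most $L$, as defined in Section II. We prove that
$$\frac1{20}\exp\frac{K(2K-1)}{4L}\ \le\ \kappa^*(K,L)\ \le\ \min\Big\{e^{C(K^2/L+\log^2K)},\ K^{C(1+K^2/L)}\Big\},\tag{1}$$
where the upper bound requires $L\ge CK\log K$. Thus a support of $2K$ gives uniqueness, but amplification polynomial in $K$ takes a support of order $K^2$, to within one logarithm. To our knowledge, a linear bound valid for all signed $K$-Dirac streams on an interval had not been obtained before even from $O(K\log K)$ unrestricted continuous test functions. There is no conflict with the impossibility of bi-Lipschitz embeddings [1], [2], since only our inverse map is Lipschitz.

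Several ingredients are borrowed. The lower bound uses Dolph's window [8], and windows serve a similar purpose in [12]. Summing features over scales with slowly decaying weights goes back to Assouad [3]. Our nested blocks resemble generalized concatenated codes [6], and the net arguments are standard [4]. The one substantial result used without proof is Nazarov's form of Turán's lemma [13].

Section II fixes the setting and Section III proves the lower bounds. Section IV converts arbitrarily close Diracs into a nearly sparse array with finitely many channels. Section V builds one kernel that carries this array and extends the result to infinite streams. We conclude in Section VI.

## II. On Signals, Kernels and Noise

Throughout, $T=1$, $K\ge2$, $k=2K$, and $L$ is an integer. The letter $C$ denotes positive absolute constants, which may change from line to line.

### A. Streams of Diracs

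A stream is a sum $x(t)=\sum_i a_i\delta(t-t_i)$ with real $a_i$ and $t_i$. It is finite unless we say otherwise. Its *flat norm* is
$$\|x\|=\sup\{\langle x,f\rangle:\ |f|\le1,\ f\text{ is 1-Lipschitz}\}.$$
This norm controls locations. Suppose that all amplitudes of $x$ are at least $a>0$ and that $\|x-\hat x\|<a$. Testing with $f(t)=\min(1,\operatorname{dist}(t,\operatorname{supp}\hat x))$ shows that every $t_i$ is within $\|x-\hat x\|/a$ of a Dirac of $\hat x$.

### B. Sampling Kernels

Let $\mathcal K(K,L)$ be the set of bounded real functions $\varphi$ that vanish outside $[0,L)$ and satisfy the Strang–Fix conditions in their time-domain form:
$$\sum_n(t-n)^m\varphi(t-n)\ \text{ is independent of } t\text{ for }0\le m<k,\text{ and is nonzero for }m=0.\tag{2}$$
By (2), $\sum_n n^m\varphi(t-n)$ is a polynomial of exact degree $m$. Hence $\varphi$ reproduces polynomials of degree $2K-1$. At most $L$ shifts of $\varphi$ meet $[0,1)$, so necessarily $L\ge k$. The B-spline $\beta$ of degree $k-1$, supported on $[0,k]$, satisfies (2).

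### C. Noise Amplification

Write $y(x)$ for the sequence of samples of $x$. The *gain* of the kernel is $\Gamma=\sup_t(\sum_n\varphi(t-n)^2)^{1/2}$.

*Definition 1:* The noise amplification of $\varphi$ is
$$\kappa(\varphi)=\Gamma\,\sup_\mu\frac{\|\mu\|}{\|y(\mu)\|_2},$$
where $\mu$ ranges over nonzero streams of at most $k$ Diracs. We denote its infimum over $\mathcal K(K,L)$ by $\kappa^*(K,L)$.

These streams $\mu$ are exactly the nonzero differences of two streams of at most $K$ Diracs. Suppose that the noise has $\ell_2$ norm at most $\varepsilon\Gamma$. Then any stream of at most $K$ Diracs consistent with the data has error at most $2\kappa\varepsilon$. On the other hand, two streams whose samples are $2\varepsilon\Gamma$ apart can produce the same data. By scaling, no estimator has worst-case error below $\kappa\varepsilon$.

## III. Limits That No Reconstruction Can Overcome

### A. Smooth Kernels and Short Kernels

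We first recall the argument of [2]. Let $\varphi$ be differentiable at all points of $t_0+\mathbb Z$. Put weights $1,-2,1$ at $t_0-\Delta,t_0,t_0+\Delta$. As $\Delta\to0$, the samples are $o(\Delta)$ and the flat norm is at least $2\Delta$.

Next, let $L\le 2k-3$. On $[0,1)$, the shifts of $\varphi$ lie in the span of the polynomials of degree below $k$ and of at most $L-k$ further functions. Since $L-k+2<k$, some stream supported on $0,\Delta,\dots,(k-1)\Delta$, with $\sum|a_i|=1$, annihilates $1$, $t$ and these further functions. Its samples are $O(\Delta^2)$. Testing with $f(t_i)=\frac\Delta2\operatorname{sign}a_i$ shows that its flat norm is at least $\Delta/2$. We have proved:

*Proposition 1:* If $\varphi\in\mathcal K(K,L)$ is differentiable almost everywhere, or if $L\le4K-3$, then $\kappa(\varphi)=\infty$.

### B. Arbitrary Kernels

A different obstruction affects every $\varphi\in\mathcal K(K,L)$. Condition (2) makes the kernel nearly blind to signals whose spectrum is concentrated around $2\pi$. We construct such a signal in three steps.

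**1. A window.** Let $\omega_0=k/(2L)\le1/2$, and let $T_{k-1}$ be the Chebyshev polynomial. Define real numbers $v_i$ by
$$W(\omega)=\sum_{i=0}^{k-1}v_ie^{j\omega i/2}=e^{j\omega(k-1)/4}\,\frac{T_{k-1}\big(\cos(\omega/4)/\cos(\omega_0/4)\big)}{T_{k-1}\big(1/\cos(\omega_0/4)\big)}.$$
Then $W(0)=1$ and $|W|\le1$. Put $\zeta=\exp(-k(k-1)/(8L))$. Since $1/\cos u\ge\cosh u$ on $[0,\pi/2)$, the denominator is at least $1/(2\zeta)$. Therefore
$$|W(\omega)|\le2\zeta\qquad\text{for }\omega_0\le|\omega|\le4\pi-\omega_0.\tag{3}$$

**2. The stream.** Let $\mu=\sum_i(-1)^iv_i\delta(t-i/2)$. Testing with the triangular wave that takes the values $(-1)^i/4$ at $i/2$ gives $\|\mu\|\ge1/4$.

**3. Its samples.** Set $Z_t(\omega)=\sum_n\varphi(t-n)e^{-j\omega(t-n)}$. This function is 1-periodic in $t$, and its norm in $L_2([-\pi,\pi],d\omega/2\pi)$ is at most $\Gamma$. Separating even and odd $i$ yields
$$\sum_ny_n(\mu)e^{j\omega n}=W(\omega)\frac{Z_0-Z_{1/2}}2+W(\omega+2\pi)\frac{Z_0+Z_{1/2}}2 .$$
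By (3), the second term has norm at most $2\zeta\Gamma$. The same holds for the first term restricted to $|\omega|\ge\omega_0$.

The function $(Z_0-Z_{1/2})/2$ is the Fourier transform of a measure on $[0,L]$ with total variation at most $\sqrt L\,\Gamma$. By (2), this measure annihilates polynomials of degree below $k$. Taylor expansion about $L/2$ therefore bounds the function by $\sqrt L\,\Gamma(k/4)^k/k!$ on $|\omega|\le\omega_0$. So the remaining part of the first term has norm at most
$$\sqrt{\frac{\omega_0L}{\pi}}\;\Gamma\,\frac{(k/4)^k}{k!}\le\Gamma(e/4)^k\le\Gamma\zeta,$$
where we used $k!\ge\sqrt{2\pi k}\,(k/e)^k$ and $L\ge k$.

Altogether $\|y(\mu)\|_2\le5\Gamma\zeta$, which gives our first theorem.

*Theorem 1:* Every $\varphi\in\mathcal K(K,L)$ satisfies
$$\kappa(\varphi)\ge\frac1{20}\exp\frac{K(2K-1)}{4L}.$$

The two streams being confused lie on the integers and on the half-integers. The bound therefore persists if the Diracs are known to be a full sampling period apart. It is exponential in $K$ for every family of kernels with $L=O(K)$.

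## IV. From Close Diracs to Sparse Arrays

We now turn to the construction. Call $[q,q+1)$ the *cell* $q$. We shall define finitely many continuous functions $\psi_m$, and call the index $m$ a *label*. They will be chosen so that the array
$$(\Psi\mu)_{q,m}=\langle\mu,\psi_m(t-q)\rangle$$
is nearly sparse and controls $\|\mu\|$, however close the Diracs are.

### A. Parameters

We assume for now that $C_1K\log K\le L\le C_1K^2$, where the absolute integer constant $C_1$ is fixed in Section V-C. Set
$$R=\lceil\log_22k\rceil,\qquad S=\lceil2\log_2R\rceil,\qquad \eta_s=\tfrac1{80}2^{-s/2}\quad(0\le s\le S).$$
Note that $\eta_S$ is of order $1/\log k$. We use grids of mesh $1/N_\ell$ at *levels* $\ell\ge0$, where
$$N_0=\big\lceil \exp\big(C_0(k^2/L+\log^2k)\big)\big\rceil,\qquad N_\ell=N_0^{2^\ell}.$$
The absolute constant $C_0$ is chosen last, and until then $C$ does not depend on it. Since $\log L\le C\eta_S\log^2k$, for any prescribed $C'$ a large enough $C_0$ ensures
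$$N_0^{\eta_s}\ge L^{C'}\exp(C'\eta_sk^2/L),\qquad 0\le s\le S.\tag{4}$$
In particular, $\sum_{\ell\ge1}N_\ell^{-\eta}\le N_0^{-\eta}\le1/4$ for all $\eta\ge\eta_S$.

### B. Two Coding Lemmas

The first lemma compresses a grid. The second compresses infinitely many levels.

*Lemma 1:* Let $0<\eta\le1$, let $J,N$ be positive integers, and put $M=\lceil7J/\eta\rceil$. If $N^\eta\ge(2MJ)^2$, there is an $M\times N$ matrix $V$ whose columns have $\ell_1$ norm at most one and such that $\|Vv\|_1\ge N^{-\eta}\|v\|_1$ for every $v$ with at most $J$ nonzero entries.

*Proof:* Draw the entries independently and uniformly from $[-1/M,1/M]$, and put $\rho=N^{-\eta}$. A $J$-sparse vector with $\|v\|_1=1$ has an entry of size at least $1/J$. Hence
$$\Pr(\|Vv\|_1\le2\rho)\le(2\rho MJ)^M\le N^{-\eta M/2}.$$
These vectors have a $\rho$-net in $\ell_1$ of size at most $N^J(3/\rho)^J\le N^{3J}$. As $\eta M/2>3J$, some $V$ satisfies $\|Vv\|_1>2\rho$ on the whole net. Since $V$ does not increase $\ell_1$ norms, the claim follows. □

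Fix an integer $\ell_1\le C\log k$ such that $5k(\ell+3)\le\eta_S2^\ell$ for all $\ell>\ell_1$. For a summable sequence $z=(z_\ell)_{\ell\ge1}$, define
$$\Phi z=(z_1,\dots,z_{\ell_1},\tau_0,\dots,\tau_{5k-1}),\qquad \tau_n=\sum_{\ell>\ell_1}z_\ell u_\ell^n,\qquad u_\ell=2^{-\ell}/N_0 .$$
Clearly $\|\Phi z\|_1\le2\|z\|_1$.

*Lemma 2:* If $z$ has at most $5k$ nonzero entries, there is a vector $z^\flat$, with no more nonzero entries than $z$, such that
$$\|\Phi z-z^\flat\|_1\le\frac{20k}{N_0}\|z^\flat\|_1,\qquad |z_\ell|\le N_\ell^{\eta_S}\|z^\flat\|_1\quad\text{for all }\ell\ge1.$$

*Proof:* Let $d$ be the number of nonzero entries with $\ell>\ell_1$. Obtain $z^\flat$ from $\Phi z$ by replacing $\tau_n$ with zero for $n\ge d$.

The annihilating filter of the $d$ nodes gives $\tau_n=-\sum_{i=1}^dh_i\tau_{n-i}$ for $n\ge d$, where
$$\sum_{i\ge1}|h_i|\le(1+1/N_0)^d-1\le10k/N_0\le1/2.$$
Summing over $n\ge d$ and rearranging proves the first inequality.

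The second is trivial if $\ell\le\ell_1$ or $z_\ell=0$. Otherwise $z_\ell$ is the combination of $\tau_0,\dots,\tau_{d-1}$ whose coefficients are those of the Lagrange polynomial of $u_\ell$. Every other node is at distance at least $2^{-\ell-1}/N_0$ from $u_\ell$. The coefficients are therefore bounded by
$$(2^{\ell+2}N_0)^{5k}\le N_0^{5k(\ell+3)}\le N_\ell^{\eta_S}.\qquad\square$$

### C. The Features

Let $\Lambda(t)=\max(0,1-|t|)$. Define the grid vector $c_\ell(\mu)$ by
$$c_\ell(\mu)[b]=\langle\mu,\Lambda(N_\ell t-b)\rangle,\qquad b\in\mathbb Z.$$
Let $c_{\ell,q}(\mu)\in\mathbb R^{N_\ell}$ be its part with $qN_\ell\le b<(q+1)N_\ell$. A unit Dirac produces at most two nonzero entries, with $\ell_1$ norm one. Moving it by $g$ changes its grid vector by at most $2N_\ell g$ in $\ell_1$.

For $0\le r\le R$, call $s(r)=\min(r,S)$ the *stage* of $r$, and set
$$\theta_0=1/16,\qquad\theta_{r+1}=\theta_r+3\eta_{s(r)}.$$
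Since $\sum_r2^{-s(r)/2}<5$, we have $\theta_{R+1}\le1/4$.

For $\ell\ge1$, let $V_{\ell,r}$ be given by Lemma 1 with $N=N_\ell$, $J=2^r$ and $\eta=\eta_{s(r)}$. The hypothesis holds by (4). The number of rows does not depend on $\ell$ and is at most $8\cdot2^r/\eta_{s(r)}$. Stack the *blocks* $N_\ell^{-\theta_r}V_{\ell,r}$, $0\le r\le R$, into a matrix $B_\ell$. Then
$$\|B_\ell v\|_1\le2N_\ell^{-1/16}\|v\|_1.\tag{5}$$

We define the entries of $\Psi\mu$ in cell $q$ to be
$$\Big(c_{0,q}(\mu),\ \ \Phi\big[(B_\ell\,c_{\ell,q}(\mu))_{\ell\ge1}\big]\Big),\tag{6}$$
where $\Phi$ acts on the level index, separately for each row. The first part has $N_0$ *coarse* labels, which we assign to stage $0$. The second part has at most $k^C$ *fine* labels, each of which inherits the stage of its block.

By (5), each $\psi_m$ is a uniformly convergent sum of piecewise linear functions. It is continuous and vanishes outside $(-1,1)$. Moreover, $\|\Psi\mu\|_1\le2$ when $\mu$ is a unit Dirac.

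### D. A Sparse Approximation

Let $\mu$ have at most $k$ Diracs, at $t_1<t_2<\cdots$, and put $F_i=a_1+\dots+a_i$. Then
$$\mu=\sum_iF_id_i,\qquad d_i=\delta(t-t_i)-\delta(t-t_{i+1}),$$
where the second Dirac is omitted for the last index. Let $g_i=\min(1,t_{i+1}-t_i)$, with $g_i=1$ for the last index. Setting $Q=\sum_i|F_i|g_i^{1/2}$, we have $\|\mu\|\le2Q$. We proceed in four steps.

**1. Keep the gaps that matter at each level.** Call $i$ *active* at level $\ell\ge1$ if $N_\ell^{-2}<g_i<N_\ell^{-1/16}$. Since $\log N_\ell$ doubles with $\ell$, each $i$ is active at no more than five levels. Let $\mu_\ell$ be the sum of $F_id_i$ over the active $i$.

If $g_i\ge N_\ell^{-1/16}$, then $\|c_\ell(d_i)\|_1\le2\le2N_\ell^{1/32}g_i^{1/2}$. If $g_i\le N_\ell^{-2}$, then $\|c_\ell(d_i)\|_1\le2N_\ell g_i\le2g_i^{1/2}$. Hence
$$\|c_\ell(\mu-\mu_\ell)\|_1\le2N_\ell^{1/32}Q.\tag{7}$$

Let $v_{\ell,q}=c_{\ell,q}(\mu_\ell)$, and let $J_{\ell,q}$ be its number of nonzero entries. At most $5k$ levels have $\mu_\ell\ne0$, and
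$$J_{\ell,q}\le2k,\qquad\sum_{\ell,q}J_{\ell,q}\le20k.\tag{8}$$

**2. Keep the blocks that matter.** For $v_{\ell,q}\neq0$, let $r$ be the least integer with $J_{\ell,q}\le2^r$, so that $2^r<2J_{\ell,q}$. Call $s=s(r)$ the stage of the pair $(\ell,q)$. Let $z_{\ell,q}$ be $B_\ell v_{\ell,q}$ with the blocks after $r$ set to zero, and let $\xi_{\ell,q}$ be the $\ell_1$ norm of its block $r$. Put $z_{\ell,q}=0$ when $v_{\ell,q}=0$.

Lemma 1 gives $\xi_{\ell,q}\ge N_\ell^{-\theta_r-\eta_s}\|v_{\ell,q}\|_1$. The discarded blocks have total norm at most $2N_\ell^{-\theta_r-3\eta_s}\|v_{\ell,q}\|_1$. Since $\theta_r+3\eta_s\le1/4$, it follows that
$$\|v_{\ell,q}\|_1\le N_\ell^{1/4-2\eta_s}\xi_{\ell,q},\qquad\|B_\ell v_{\ell,q}-z_{\ell,q}\|_1\le2N_\ell^{-2\eta_s}\xi_{\ell,q}.\tag{9}$$

Now define an array $w$. Its coarse part is $c_0(\mu)$. Its fine part is obtained, in each cell and each row, by applying Lemma 2 to that row of $(z_{\ell,q})_{\ell\ge1}$ and taking $z^\flat$. Let $E_s$ be the $\ell_1$ norm of the stage-$s$ part of $w$, and put $E=\sum_sE_s$. Lemma 2 gives, for each $\ell$ and $s$,
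$$\sum_{q:\ (\ell,q)\text{ has stage }s}\xi_{\ell,q}\le N_\ell^{\eta_s}E_s.\tag{10}$$

We also count the entries of $w$. A pair $(\ell,q)$ contributes at most $16\cdot2^r/\eta_s\le32J_{\ell,q}/\eta_s$ entries to the stages $0,\dots,s$. It contributes to stage $s$ only if $J_{\ell,q}>2^{s-1}$. By (8), the stages $0,\dots,s$ contain at most $640k/\eta_s$ nonzero fine entries, and each label of stage $s$ occurs in at most $40k2^{-s}$ cells.

**3. Bound the stream by the array.** From (9) and (10), $\|c_\ell(\mu_\ell)\|_1\le N_\ell^{1/4}E$.

Fix $i$, and take the least $\ell\ge0$ with $N_\ell g_i\ge2$. The gap after $t_i$ contains a full interval of this grid. If $\ell=0$, then $F_i$ is a partial sum of $c_0(\mu)$, so $|F_i|\le E$. If $\ell\ge1$, then $2/N_\ell\le g_i<2N_\ell^{-1/2}$. Thus $i$ is active, $F_i$ is a partial sum of $c_\ell(\mu_\ell)$, and $|F_i|g_i^{1/2}\le2E$. Summing over $i$ gives $Q\le2kE$.

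**4. Bound what was discarded.** Use (5) and (7) for the inactive gaps, (9) and (10) for the discarded blocks, and Lemma 2 for the discarded moments. We obtain
$$\|\Psi\mu-w\|_1\le8Q\sum_{\ell\ge1}N_\ell^{-1/32}+4\sum_s\sum_{\ell\ge1}N_\ell^{-\eta_s}E_s+\frac{20k}{N_0}E .$$

Since $Q\le2kE$ and $\eta_s<1/32$, these steps prove the following.

*Lemma 3:* For every stream $\mu$ of at most $k$ Diracs there is an array $w$ such that:

(a) $\|\mu\|\le2Q\le4kE$;

(b) $\|\Psi\mu-w\|_1\le40k\sum_sN_0^{-\eta_s}E_s$;

(c) $w$ has at most $2k$ nonzero coarse entries, and at most $640k/\eta_s$ nonzero fine entries in the stages $0,\dots,s$;

(d) each label of stage $s$ is nonzero in at most $\nu_s=40k2^{-s}$ cells.

As $s$ grows, the count in (c) increases like $2^{s/2}$ while the count in (d) decreases like $2^{-s}$. Their products are summable. This is what will give the exponent $K^2/L$ without a logarithmic factor.

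## V. Kernels with Error Proportional to the Noise

### A. The Kernel

Let $P=L-1$. Let $\Pi$ be the orthogonal projection of $\mathbb R^P$ onto the sequences $p[1],\dots,p[P]$ whose moments of order below $k$ vanish. For each label, draw $\gamma_m$ independently and uniformly from $[-1,1]^P$. Put $p_m=\Pi\gamma_m$, extended by zero, and define
$$\varphi(t)=\beta(t)+\sum_m\sum_{n=1}^Pp_m[n]\,\psi_m(t-n).\tag{11}$$
This function is continuous and vanishes outside $(0,L)$. For a polynomial $f$ of degree below $k$,
$$\sum_{n'}f(t-n')\sum_np_m[n]\psi_m(t-n'-n)=\sum_q\psi_m(t-q)\sum_np_m[n]f(t-q+n)=0.$$
Thus $\varphi$ inherits (2) from $\beta$, and $\varphi\in\mathcal K(K,L)$. Since $\|p_m\|_2\le\sqrt P$, its gain is at most $3L$.

For the coarse label $m$ with grid offset $b$, put $\tilde p_m[n]=p_m[n]+\beta(n+b/N_0)$. For fine labels put $\tilde p_m=p_m$. Define
$$(Gw)[n]=\sum_{q,m}w_{q,m}\,\tilde p_m[q-n],\qquad\text{so that}\qquad\|Gw\|_2\le L\|w\|_1 .$$
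Then $y_n(\mu)=(G\Psi\mu)[n]+\langle\mu,e(t-n)\rangle$, where $e$ is the error made by interpolating $\beta$ linearly on the grid of level $0$.

The spline $\beta$ is 1-Lipschitz, so $|e|\le1/N_0$ and $e$ is 2-Lipschitz. Hence $|\langle d_i,e(t-n)\rangle|\le2(g_i/N_0)^{1/2}$, and this quantity is nonzero for at most $2k$ values of $n$. The term involving $e$ therefore has $\ell_2$ norm at most $4kN_0^{-1/2}Q$. With Lemma 3, we find
$$\|y(\mu)-Gw\|_2\le48L^2\sum_sN_0^{-\eta_s}E_s.\tag{12}$$

### B. Separating the Labels

We now bound $G$ from below. We use the following case of Nazarov's theorem [13], in which the circle $\mathbb T$ has measure one.

*Turán–Nazarov inequality:* There is an absolute constant $A>0$ such that every trigonometric polynomial $f$ with at most $\nu$ nonzero terms, and every measurable set $\Omega\subset\mathbb T$ with $|\Omega|\le1/2$, satisfy
$$\|f\|_{L_2(\mathbb T)}\le e^{A\nu|\Omega|}\,\|f\|_{L_2(\mathbb T\setminus\Omega)}.$$

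*Lemma 4:* Let $\nu>0$, and let $D$ be an integer with $k\le D\le P/16$. Let $\mathcal F$ be a nonempty finite family of sets of (cell, label) pairs, each with at most $D$ elements. With probability at least $1-1/L$, the following holds. Whenever the support of $w$ belongs to $\mathcal F$ and the label $m$ occurs in it at most $\nu$ times,
$$\max_q|w_{q,m}|\le L^6\,|\mathcal F|^{1/D}\,e^{32A\nu D/L}\,\|Gw\|_2 .$$

*Proof:* Fix the support and the label $m$, and condition on $\gamma_{m'}$ for all $m'\ne m$. The contribution of the other labels to $Gw$ lies in a fixed subspace $U$ of dimension at most $D$. Put $v=(w_{q,m})_q$. By homogeneity, it suffices to bound from below the distance from $\sum_qv_q\tilde p_m[q-\cdot\,]$ to $U$ when $\|v\|_2=1$.

First fix $v$, and let $H$ map $p\in\mathbb R^P$ to $\sum_qv_qp[q-\cdot\,]$. Put $\lambda=8D/P\le1/2$ and $\sigma=e^{-A\nu\lambda}$. The set $\Omega=\{|\hat v|\ge\sigma\}$ has measure at least $\lambda$, since otherwise the Turán–Nazarov inequality would give $\|v\|_2<1$. Moreover,
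$$\|Hp\|_2^2\ge\sigma^2\int_\Omega|\hat p|^2 .$$
The quadratic form $\int_\Omega|\hat p|^2$ on $\mathbb R^P$ has eigenvalues in $[0,1]$ and trace $P|\Omega|\ge8D$. At least $4D$ of its eigenvalues are thus at least $\lambda/2\ge1/L$. So $H$ has $4D$ singular values that are at least $\sigma/\sqrt L$.

Let $H'$ be $H\Pi$ followed by the orthogonal projection onto $U^\perp$. It differs from $H$ by an operator of rank at most $k+D\le2D$. Hence it retains $2D$ singular values that are at least $\sigma/\sqrt L$. Project onto the corresponding left singular vectors. By the Cauchy–Binet formula, the resulting $2D\times P$ matrix has a $2D\times2D$ minor of modulus at least $(\sigma/L)^{2D}$. Conditioning on the entries of $\gamma_m$ outside this minor gives, for any fixed vector $h$ and any $\rho>0$,
$$\Pr\big(\|H'\gamma_m+h\|_2\le2\rho\big)\le(2\rho L/\sigma)^{2D}.$$
The vector $h$ accounts for the deterministic part of $\tilde p_m$.

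Now take $\rho=\sigma^2L^{-6}|\mathcal F|^{-1/D}$. The distance to $U$ is $L^2$-Lipschitz in $v$, and the unit sphere has a $(\rho/L^2)$-net with at most $(3L^2/\rho)^D$ points. Take a union bound over supports, labels and net points. The distance is always at least $\rho$, except with probability at most
$$D|\mathcal F|\,(12L^4\rho/\sigma^2)^D=D(12/L^2)^D\le1/L.$$
Finally, $\sigma^{-2}\le e^{32A\nu D/L}$. □

### C. Streams of K Diracs

Put $D_s=\lceil1000k/\eta_s\rceil$. Since $D_S\le Ck\log k$, we can fix $C_1$ so that $D_S\le P/16$. Let $\mathcal F_s$ consist of the sets of at most $D_s$ pairs, with cells in $\{0,\dots,kL\}$, that contain at most $2k$ pairs with a coarse label. There are $N_0$ coarse labels and at most $k^C$ fine ones, so
$$|\mathcal F_s|^{1/D_s}\le L^CN_0^{2k/D_s}\le L^CN_0^{\eta_s/500}.$$
Apply Lemma 4 to $(\mathcal F_s,D_s,\nu_s)$ for each $s$, and once more to $(\mathcal F_S,D_S,40k)$. Since $S+2<L$, some choice of the $\gamma_m$ satisfies all these conclusions. This choice fixes the kernel (11).

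Call a stream a *chain* if its consecutive Diracs are less than $L$ apart. Let $\mu$ be a chain of at most $k$ Diracs. After an integer shift, its first Dirac lies in $[0,1)$. The array $w$ of Lemma 3 then occupies only the cells $0,\dots,kL$. We conclude in three steps.

**1. Remove the stages one at a time.** Let $w^{(s)}$ be the part of $w$ in the stages $0,\dots,s$. Its support belongs to $\mathcal F_s$ by Lemma 3(c). Since $\nu_sD_s\le C\eta_sk^2$, Lemmas 3(d) and 4 give
$$E_s\le X_s\|Gw^{(s)}\|_2,\qquad X_s=L^CN_0^{\eta_s/500}e^{C\eta_sk^2/L}.$$
By (4), we may assume that $1+LX_s\le N_0^{\eta_s/10}$. Hence, for $s\ge1$,
$$\|Gw^{(s-1)}\|_2\le\|Gw^{(s)}\|_2+LE_s\le N_0^{\eta_s/10}\|Gw^{(s)}\|_2 .$$
Starting from $w^{(S)}=w$, and using $\sum_{s'\ge s}\eta_{s'}<5\eta_s$, we obtain
$$E_s\le N_0^{\eta_s/2}\|Gw\|_2.\tag{13}$$

**2. Absorb the approximation error.** Inserting (13) into (12) gives
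$$\|y(\mu)-Gw\|_2\le48L^2(S+1)N_0^{-\eta_S/2}\|Gw\|_2\le\tfrac12\|Gw\|_2,$$
again by (4). This is the last requirement on $C_0$, which is now fixed. It follows that
$$\|Gw\|_2\le2\|y(\mu)\|_2.\tag{14}$$

**3. Bound the stream.** Lemma 3(a), (13) and (14) yield
$$\|\mu\|\le8k(S+1)N_0^{1/160}\|y(\mu)\|_2\le e^{C(k^2/L+\log^2k)}\|y(\mu)\|_2 .$$
Alternatively, the additional application of Lemma 4 bounds all labels at once:
$$E\le L^CN_0^{\eta_S/500}e^{CkD_S/L}\|Gw\|_2\le k^{C(1+k^2/L)}\|Gw\|_2 .$$
Here we used $\eta_S\le C/\log k$ and $D_S\le Ck\log k$. With Lemma 3(a) and (14), this gives $\|\mu\|\le k^{C(1+k^2/L)}\|y(\mu)\|_2$.

A general stream of at most $k$ Diracs is a sum of at most $k$ maximal chains. These affect disjoint sets of samples, so both bounds persist with an extra factor $\sqrt k$. This factor and the gain $\Gamma\le3L$ are absorbed in the constants. If $L>C_1K^2$, we use the kernel constructed for $L=C_1K^2$. We have arrived at the main result.

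*Theorem 2:* There are absolute constants $C_1$ and $C$ such that, for every $K\ge2$ and $L\ge C_1K\log K$, some continuous kernel $\varphi\in\mathcal K(K,L)$ satisfies
$$\kappa(\varphi)\le\min\Big\{e^{C(K^2/L+\log^2K)},\ K^{C(1+K^2/L)}\Big\}.$$

Comparison with Theorem 1 gives the trade-off.

*Corollary 1:* Uniformly for $C_1K\log K\le L\le K^2/\log^2K$,
$$\log\kappa^*(K,L)=\Theta(K^2/L).$$
Moreover, amplification polynomial in $K$ is achievable with $L=O(K^2)$, and it requires $L=\Omega(K^2/\log K)$.

### D. Infinite Streams

Let $x$ and $x'$ be infinite streams that obey the density condition of [10, Theorem 2]: each has at most $K$ Diracs in any interval of length $2KL$. A chain of $2K+1$ Diracs spans less than $2KL$, so $x-x'$ contains no such chain. Definition 1 therefore applies to each maximal chain, and the bound becomes local.

*Corollary 2:* Let $\varphi$ be the kernel of Theorem 2, and let $x,x'$ satisfy the density condition above. Then $x-x'$ splits into chains $\mu_c$ of at most $2K$ Diracs. These affect disjoint sets $I_c$ of at most $2KL$ samples each, and
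$$\|\mu_c\|^2\le\frac{\kappa(\varphi)^2}{\Gamma^2}\sum_{n\in I_c}|y_n(x)-y_n(x')|^2 .$$

## VI. Conclusions

The polynomial reproducing kernels of [10] face two different sources of instability. The first is the fractional power of the noise caused by clustered Diracs. It can be removed entirely, within the same class, by a rough kernel of support $O(K\log K)$. The second is the factor $\exp(\Omega(K^2/L))$ forced by the Strang–Fix conditions. It affects separated Diracs too, and no kernel in the class and no estimator avoids it. For supports between $C_1K\log K$ and $K^2/\log^2K$, our kernels match this factor up to the constant in the exponent.

The absolute constants in the construction are large, and we have not shown how to find a consistent stream efficiently. The least support that allows finite amplification lies between $4K-2$ and $O(K\log K)$, and we do not know its order. It also remains open whether a wavelet scaling function can have finite amplification.
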